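# Drifting Models Can Be Repelled by Their Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Drifting models train a one-step generator by moving its samples along the difference of two kernel mean-shift fields, one computed from the data and one from the model. The drift vanishes when the two distributions agree, but convergence to this equilibrium at a fixed bandwidth has remained open. We show that convergence can fail from almost every initialization. For the Gaussian kernel in every dimension, and for the Laplace kernel and a broad class of radial kernels in high dimension, there are smooth data distributions from which the particles depart at arbitrarily late times. The size of the departure does not shrink with the number of particles. The Gaussian result extends to well-conditioned parametric generators. In high dimension, a model that starts arbitrarily close to the data can collapse permanently into a tiny ball. Finally, for the Gaussian kernel, evaluating the drift at randomly perturbed samples stabilizes every compactly supported data distribution if and only if the Gaussian perturbation has scale equal to the bandwidth.

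## 1 Introduction

Generative modeling asks for a map that turns noise into samples from a data distribution. Diffusion models build this map from many steps, which makes sampling expensive. Drifting models (Deng et al., 2026) move the iteration into training and produce a sample with one network evaluation. Each generated point is attracted to nearby data and repelled from nearby generated points, and the network is regressed onto the displaced points. The two forces cancel when the model equals the data distribution. Whether training reaches that equilibrium is the basic question about the method.

Several results suggest that it should. For the Gaussian kernel, the drift is a difference of smoothed scores and vanishes everywhere only at the data distribution. Fourier modes around a homogeneous background are damped (Turan and Ovsjanikov, 2026). Cao et al. (2026) interpret drifting through Wasserstein gradient flows of kernel-smoothed divergences. Balasubramanian (2026) proves finite-particle rates for the residual drift, conditional on regularity along the trajectory. For a related transport equation, Agazzi et al. (2026) obtain quantitative diffusive limits as the bandwidth vanishes.

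None of these results gives convergence at a fixed bandwidth. The difficulty is the normalization of the kernel weights, which is known to break the Wasserstein gradient structure (Sander et al., 2022) and can make the drift non-conservative (Franz et al., 2026). Those observations do not decide stability, since a flow can converge without being a gradient flow.

We answer the convergence question negatively, in three ways.

1. **Failure from almost every initialization.** For an open set of data distributions on a ball, almost no trajectory eventually stays in a fixed neighborhood of the data. The neighborhood is independent of the number of particles. This holds for the Gaussian kernel in every dimension, and in high dimension for the Laplace kernel of Deng et al. and every other kernel satisfying Assumption 2.1. The Gaussian result also covers parametric generators.
2. **Collapse.** For Gaussian and Laplace kernels, an arbitrarily slight contraction of the data distribution can lose almost all of its spread. Hence no continuous divergence decreases along all drifting trajectories.
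3. **A unique stabilizing noise level.** Gaussian noise injection stabilizes Gaussian drifting for all compactly supported data exactly when its scale equals the bandwidth. Sufficiency follows from a known gradient formula. Our contribution is necessity.

These failures differ from convergence to a spurious equilibrium, which a good initialization might avoid. Here the correct equilibrium is itself unstable. To our knowledge, this has not previously been shown for drifting. The closest analogue is the local non-convergence of unregularized GAN training (Mescheder et al., 2018), which involves a separately trained discriminator.

Section 2 defines the dynamics. Section 3 linearizes them and constructs unstable distributions. Section 4 states the nonlinear results, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Background

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ and operator norms. The closed ball of radius $\rho$ about the origin is $\mathbb B_\rho$, and $\mathbf e$ is a fixed unit vector. The Wasserstein distances are $W_p$, and $\gamma$ is the standard Gaussian density. Elements of $L^2(\pi)$ are $\mathbb R^d$-valued. For a symmetric operator $Q$, put $Q[a]=\langle Qa,a\rangle$. All data and model distributions have compact support.

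### 2.1 Drifting Models

**Assumption 2.1.** The kernel is $k(x,y)=\kappa(|x-y|)$, where $\kappa$ is positive and Lipschitz on $[0,\infty)$, smooth with $\kappa'<0$ on $(0,\infty)$, and $\kappa(r)=o(r^{-2})$ as $r\to\infty$.

The main examples are the Gaussian kernel $\kappa(r)=e^{-r^2/2}$ and the Laplace kernel $\kappa(r)=e^{-r}$. Other bandwidths follow by rescaling space. For data $\nu$ and model $\mu$, the drift is

$$
V_{\nu,\mu}=m_\nu-m_\mu,\qquad m_\mu(x)=\frac{\int k(x,y)\,y\,d\mu(y)}{p_\mu(x)},\qquad p_\mu(x)=\int k(x,y)\,d\mu(y).
$$

We study continuous time with exact kernel averages. The *particle system* is

$$
\dot x_i=V_{\nu,\mu_t}(x_i),\qquad \mu_t=\frac1n\sum_{i=1}^n\delta_{x_i(t)}. \tag{2.1}
$$

Its *population version* is $\dot X_t=V_{\nu,\mu_t}(X_t)$ with $\mu_t=\operatorname{Law}(X_t)$ and bounded $X_0$. Both have unique global solutions, because their right sides are locally Lipschitz and grow at most linearly in the supremum norm.

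A *generator* is a map $\theta\mapsto g_\theta\in L^2(\zeta)$, where $\theta\in\mathbb R^P$ and $\zeta$ is the latent distribution. Let $\mu_\theta$ be the law of $g_\theta$.

**Assumption 2.2.** The generator is differentiable, and its derivative $G_\theta:\mathbb R^P\to L^2(\zeta)$ satisfies $\|G_\theta\|\le1$ and $\|G_\theta-G_{\theta'}\|\le B|\theta-\theta'|$. The essential supremum of $|g_\theta|$ is locally bounded in $\theta$.

Gradient descent on the regression loss, with the displaced points held fixed, has the continuous-time form

$$
\dot\theta=F(\theta):=G_\theta^*\big[V_{\nu,\mu_\theta}(g_\theta)\big]. \tag{2.2}
$$

The field $F$ is locally Lipschitz. The particle system is the case where $\zeta$ is uniform on $\{1,\dots,n\}$ and $g_\theta(i)=\sqrt n\,\theta_i$. Then $G_\theta$ is unitary and $B=0$.

### 2.2 Smoothed Scores and Noise Injection

For the Gaussian kernel, $m_\mu(x)-x=\nabla\log(\gamma*\mu)(x)$. The drift thus compares the scores of two smoothed distributions, but evaluates them at unsmoothed samples. One can instead evaluate them at perturbed samples, as Arbel et al. (2019) do for MMD flows. The averaged drift is then

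$$
V^\beta_{\nu,\mu}(x)=\mathbb E\,V_{\nu,\mu}(x+\beta\xi),\qquad \xi\sim\mathcal N(0,I). \tag{2.3}
$$

Ordinary drifting is $\beta=0$. The choice $\beta=1$ corresponds to the score-difference flow of Weber (2023). In that case $-V^1_{\nu,\mu}$ is the Wasserstein gradient of $\mu\mapsto D_{\rm KL}(\gamma*\mu\,\|\,\gamma*\nu)$ (Huix et al., 2024; Zhang et al., 2024, Theorem 3.1).

## 3 The Linearized Drift

We first identify the operator that governs small displacements. We then give three constructions in which it has an unstable eigenvalue. Appendix A contains the computations.

### 3.1 The Response Operator

Moving mass located at $y$ changes $m_\mu(x)$ through the matrix

$$
J_\mu(x,y)=\frac{k(x,y)I+(y-m_\mu(x))\nabla_yk(x,y)^\top}{p_\mu(x)}, \tag{3.1}
$$

where we set $\nabla_yk(x,x)=0$. Define the Hilbert–Schmidt operator

$$
\mathcal J_\pi v(x)=\int J_\pi(x,y)v(y)\,d\pi(y)\quad\text{on }L^2(\pi).
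$$

Since $V_{\pi,\pi}$ vanishes identically, the linearization at $\mu=\nu=\pi$ is $\dot v=-\mathcal J_\pi v$. An eigenvalue with negative real part is therefore unstable. For (2.3), the operator $\mathcal J^\beta_\pi$ has kernel $\mathbb E J_\pi(x+\beta\xi,y)$.

The first term in (3.1) records the motion of the mass. The second records the change in its kernel weight. The second term can dominate when $m_\pi(x)$ is far from $y$, and our examples exploit this.

### 3.2 Two Light Points between Two Modes

Consider the probability measures

$$
\pi_{a,R,q}\ \propto\ \delta_{R\mathbf e}+\delta_{-R\mathbf e}+q\,(\delta_{a\mathbf e}+\delta_{-a\mathbf e}). \tag{3.2}
$$

For small $q$, the local mean at each light point is pulled toward the heavy point on its own side. Moving the left light point to the right increases its weight at the right light point. That lowers the model's local mean there and pushes the right light point to the right. The reciprocal effect has the same sign, so the pair can propel itself.

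**Proposition 3.1.** *Let $k$ be Gaussian, $d\ge1$, and $\pi=\pi_{1/2,R,q}$ with $q=e^{-(R-1/2)^2/2}$. For large $R$ there is a symmetric operator $H_R$ on $L^2(\pi)$ with a negative eigenvalue such that*

$$
\|H_R^{-1}\|\le7,\qquad \|\mathcal J_\pi-H_R\|\to0\quad(R\to\infty).
$$

*In particular, $\mathcal J_\pi$ has an eigenvalue with negative real part for large $R$.*

### 3.3 A Sphere around a Core

Let $\omega_r$ be uniform on the sphere of radius $r$. For $w\in(0,1)$, put

$$
\pi_r=w\delta_0+(1-w)\omega_r. \tag{3.3}
$$

In high dimension, Gaussian drifting between such measures is approximately a dilation:

$$
V_{\nu,\mu}(x)\approx\frac{S(\nu)-S(\mu)}{d}\,x,\qquad S(\mu)=\frac{\int|y|^2e^{-|y|^2/2}d\mu}{\int e^{-|y|^2/2}d\mu}.
$$

Thus drifting measures spread by $S$. But $S(\pi_r)$ decreases in $r$ for large $r$. A model that is slightly too small appears too large, and the drift contracts it further. Lemma A.1 makes this precise for general kernels.

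**Proposition 3.2.** *For every kernel satisfying Assumption 2.1 and all sufficiently large $d$, there is a mixture $\pi$ of uniform distributions on two concentric spheres such that $\mathcal J_\pi$ has an eigenvalue with negative real part.*

### 3.4 Mismatched Noise

The densities $\mathcal N(0,1)$ and $\mathcal N(0,\beta^2)$ have their inflection points at $\pm1$ and $\pm\beta$. Placing the light points between these locations again gives an instability.

**Proposition 3.3.** *Let $k$ be Gaussian, $d\ge1$, $\beta>0$ and $\beta\ne1$. Fix $a$ strictly between $\beta$ and $1$. If $R$ is sufficiently large and then $q$ is sufficiently small, $\mathcal J^\beta_\pi$ has a negative eigenvalue at $\pi=\pi_{a,R,q}$.*

## 4 Theoretical Analysis

We now pass from the linearization to the full dynamics.

### 4.1 Failure from Almost Every Initialization

For a reference distribution $\pi$ supported in $\mathbb B_\rho$, let

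$$
\mathcal U_{\rho,\varepsilon}=\{\mu:\ \operatorname{supp}\mu\subset\mathbb B_\rho,\ W_1(\mu,\pi)\le\varepsilon\}.
$$

A trajectory is *trapped* if it exists for all $t\ge0$ and $\mu_t\in\mathcal U_{\rho,\varepsilon}$ for all sufficiently large $t$.

**Definition 4.1.** The distribution $\pi$ is *repelling* if, for every $\rho$ with $\operatorname{supp}\pi\subset\mathbb B_\rho$, there is $\varepsilon>0$ with the following property. For every data distribution $\nu\in\mathcal U_{\rho,\varepsilon}$ and every $n$, the initial configurations of trapped trajectories of (2.1) form a Lebesgue-null subset of $(\mathbb R^d)^n$.

**Proposition 4.2.** *Suppose that $k$ is Gaussian or that $\pi$ has no atoms. If $\mathcal J_\pi$ has an eigenvalue with negative real part, then $\pi$ is repelling. The same holds for the drift (2.3) and the operator $\mathcal J_\pi^\beta$.*

The stable manifold theorem, as used for saddle avoidance by Lee et al. (2016), would exclude convergence to an unstable equilibrium for each fixed $n$. That is insufficient here. The data need not be representable by $n$ particles, and the error might still vanish as $n$ grows. The proof in Appendix B uses the classical invariant-cone method, with estimates that are uniform in $n$. Combining it with Propositions 3.1 and 3.2 gives our first main result.

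**Theorem 4.3.** *A repelling distribution exists for the Gaussian kernel in every dimension. One also exists for every kernel satisfying Assumption 2.1, including the Laplace kernel, in all sufficiently large dimensions.*

**Corollary 4.4.** *In each of these cases there are a smooth compactly supported density $\nu$ and $\varepsilon_0>0$ such that, for every $n$ and almost every initialization of (2.1),*

$$
\limsup_{t\to\infty}W_\infty(\mu_t,\nu)\ge\varepsilon_0 .
$$

Indeed, take $\operatorname{supp}\pi\subset\mathbb B_{\rho-2}$, assume $\varepsilon\le1$, and put $\varepsilon_0=\varepsilon/2$. Choose a smooth $\nu$ supported in $\mathbb B_{\rho-1}$ with $W_1(\nu,\pi)\le\varepsilon_0$. Then $W_\infty(\mu,\nu)\le\varepsilon_0$ implies $\mu\in\mathcal U_{\rho,\varepsilon}$.

A parametric generator preconditions the drift by its tangent kernel $G_\theta G_\theta^*$, which changes during training. The near symmetry in Proposition 3.1 prevents this from restoring stability.

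**Theorem 4.5.** *Let $k$ be Gaussian, $d\ge1$ and $\lambda\in(0,1]$. There is a four-point distribution $\pi$ such that, for every $B$ and every $\rho$ with $\operatorname{supp}\pi\subset\mathbb B_\rho$, some $\varepsilon>0$ has the following property. Let $\nu\in\mathcal U_{\rho,\varepsilon}$, and let the generator satisfy Assumption 2.2. Suppose that, whenever $\mu_\theta\in\mathcal U_{\rho,\varepsilon}$,*

$$
|G_\theta^*u|^2\ge\lambda\|u\|^2 \tag{4.1}
$$

*for every $u\in L^2(\zeta)$ whose value at $z$ depends only on which atom of $\pi$ is nearest to $g_\theta(z)$, with ties broken by a fixed rule. Then the initial parameters of trapped trajectories of (2.2) form a null set.*

Condition (4.1) concerns a space of dimension at most $4d$. It asks that the generator be able to move the four cluster means independently. The constant $\varepsilon$ does not depend on the number of parameters.

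### 4.2 Collapse

The preceding results do not say how far a trajectory moves after leaving the data. It can move by nearly the whole scale of the distribution.

**Theorem 4.6.** *Let $k$ be Gaussian or Laplace, and fix $w,\delta\in(0,1)$. For all sufficiently large $r$, and then all sufficiently large $d$, population drifting with data $\pi_r$ has the following property. If $\mu_0=\pi_s$ for any $s\in(\delta,r)$, then*

$$
\operatorname{supp}\mu_t\subset\mathbb B_\delta\quad\text{for all sufficiently large }t.
$$

*The same holds for any fixed finite positive combination of such drifts with different bandwidths.*

For example, the data may put 99% of their mass on a large sphere, and the initial model may differ from the data by an arbitrarily small contraction. Training then moves every sample close to the origin and keeps it there. Appendix C.1 gives the proof.

**Corollary 4.7.** *In this setting, no functional $\mathcal D$ is simultaneously $W_\infty$-continuous at $\pi_r$, uniquely minimized at $\pi_r$, and nonincreasing along population drifting.*

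Drifting is therefore not the gradient flow of a continuous divergence in any metric.

### 4.3 The Stabilizing Noise Level

**Theorem 4.8.** *Let $k$ be Gaussian and $d\ge1$, and use the drift $V^\beta$ with $\beta\ge0$.*

1. *If $\beta=1$, then for every $\nu$ and $\varepsilon>0$ there is $\delta>0$ such that, for every generator satisfying Assumption 2.2, $W_2(\mu_0,\nu)\le\delta$ implies $W_1(\mu_t,\nu)\le\varepsilon$ along the whole trajectory.*
2. *If $\beta\ne1$, there is a repelling four-point distribution, and the conclusion of part 1 fails for it.*

Both too little and too much noise allow instability. The proof is in Appendix C.2.

## 5 Conclusion

At a fixed bandwidth, drifting does not converge in general. The data distribution can be unstable, and neither more particles nor a well-conditioned generator removes the Gaussian instability. In high dimension the outcome can be complete collapse. Among the noise-injected Gaussian drifts, only the one with matched noise is always stable.

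These are worst-case results for exact kernel averages in continuous time. They do not cover minibatch noise or the additional batch normalizations used in implementations. The results of Section 4.1 show repeated departure from a neighborhood, either in $W_1$ or through a sample leaving a prescribed ball, and their constants are not explicit. Theorem 4.6 gives permanent collapse for rotation-invariant initializations. A natural next question is which conditions on the data, such as log-concavity, guarantee stability.

## Appendix A. Derivation of the Unstable Modes

### A.1 Proof of Proposition 3.1

Write $\pi=\sum_jw_j\delta_{y_j}$ and $P_j(x)=w_jk(x,y_j)/p_\pi(x)$. In the orthonormal coordinates $\sqrt{w_i}\,v(y_i)$, the $(i,j)$ block of $\mathcal J_\pi$ is

$$
\sqrt{w_i/w_j}\;P_j(y_i)\big[I+(y_j-m_\pi(y_i))(y_i-y_j)^\top\big]. \tag{A.1}
$$

Every bracket has norm $O(R^2)$. If $i$ is light and $j$ is heavy, use $P_j(y_i)\le1$. In the opposite case, use $P_j(y_i)\le q$. Both kinds of block are $O(\sqrt q\,R^2)=o(1)$. The part of (A.1) indexed by the heavy points tends to the identity, since $P_i(y_i)\to1$ and the cross weights are at most $e^{-2R^2}$.

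At $\mathbf e/2$, the atoms $\mathbf e/2,-\mathbf e/2,R\mathbf e,-R\mathbf e$ have kernel weights proportional to $1,e^{-1/2},1,e^{-R}$. Thus $m_\pi(\pm\mathbf e/2)=\pm b\,\mathbf e$, where

$$
Z=2+e^{-1/2}+e^{-R},\qquad b=\frac{(1-e^{-1/2})/2+R(1-e^{-R})}{Z}\to\infty .
$$

The part indexed by the light points is exactly

$$
\frac1Z\begin{pmatrix}I&C\\C&I\end{pmatrix},\qquad C=e^{-1/2}\big[I-(b+\tfrac12)\mathbf e\mathbf e^\top\big].
$$

Let $H_R$ be the direct sum of this matrix and the identity on the heavy points. The light eigenvalues in direction $\mathbf e$ are $[1\pm e^{-1/2}(\frac12-b)]/Z$, which tend to $\mp\infty$. Those in orthogonal directions are $(1\pm e^{-1/2})/Z$, which exceed $1/7$ for large $R$. This proves the assertions about $H_R$.

Once $\|\mathcal J_\pi-H_R\|<1/7$, no matrix on the segment between them has an eigenvalue on the imaginary axis. The number of eigenvalues with negative real part is therefore constant along that segment. ∎

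### A.2 Proof of Proposition 3.2

Put $\psi(t)=\kappa(\sqrt t)$. By rotation invariance, the measures (3.3) satisfy $m_{\pi_y}(s\mathbf e)=M_d(s,y)\mathbf e$ for a scalar function $M_d$.

**Lemma A.1.** *As $d\to\infty$, we have $d\,M_d\to M$ and $d\,\partial_yM_d\to\partial_yM$ uniformly on compact subsets of $(0,\infty)^2$, where*

$$
M(s,y)=\frac{2(1-w)\,sy^2\,|\psi'(s^2+y^2)|}{w\psi(s^2)+(1-w)\psi(s^2+y^2)}. \tag{A.2}
$$

*Proof.* Let $U$ be one coordinate of a uniform unit vector, and let $f(u)=\psi(s^2+y^2-2syu)$. Then

$$
M_d(s,y)=\frac{(1-w)y\,\mathbb E[Uf(U)]}{w\psi(s^2)+(1-w)\mathbb Ef(U)} .
$$

Both $f$ and $\partial_yf$ are bounded on $[-1,1)$ because $\kappa$ is Lipschitz. They have bounded second derivatives in $u$ on $[-\frac12,\frac12]$. These bounds are uniform for $(s,y)$ in a compact set. Hence each equals its first-order Taylor polynomial at zero plus $O(u^2)$ on all of $[-1,1)$.

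Since $\mathbb EU=0$, $\mathbb EU^2=1/d$ and $\mathbb E|U|^3=O(d^{-3/2})$, we get $\mathbb Ef(U)\to f(0)$ and $d\,\mathbb E[Uf(U)]\to f'(0)$. The same holds for $\partial_yf$. Substituting $f'(0)=-2sy\psi'(s^2+y^2)$ proves the lemma. ∎

There is $t>0$ at which $t^2|\psi'(t)|$ has negative derivative. Otherwise $|\psi'(t)|\ge c/t^2$ for $t\ge1$, so $\psi(t)\ge c/t$, contrary to Assumption 2.1. Put $r=\sqrt{t/2}$. Then

$$
\partial_y\big[y^2|\psi'(r^2+y^2)|\big]_{y=r}=\frac rt\,\frac{d}{dt}\big[t^2|\psi'(t)|\big]<0 .
$$

The logarithmic $y$-derivative of the denominator in (A.2) tends to zero as $w\to1$. Fix $w$ so that $\partial_yM(r,r)<0$. By Lemma A.1, $\partial_yM_d(r,r)<0$ for all large $d$.

Fix such a $d\ge2$ and take $\pi=w\omega_\sigma+(1-w)\omega_r$. The radial fields with constant amplitude on each sphere form a two-dimensional space. It is invariant under $\mathcal J_\pi$ by orthogonal equivariance. In amplitude coordinates, all four matrix entries stay bounded as $\sigma\to0$.

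The response of the outer sphere to its own displacement tends to $\partial_yM_d(r,r)$. Its response to the inner sphere tends to zero, because $J_\pi(r\mathbf e,\sigma u)$ converges uniformly in the unit vector $u$ to a constant matrix, while $u$ has mean zero. The matrix is thus asymptotically triangular, and it has an eigenvalue tending to $\partial_yM_d(r,r)<0$. ∎

### A.3 Proof of Proposition 3.3

Identify the line through $\mathbf e$ with $\mathbb R$. The weights $P_j$ depend only on the coordinate $z$ along this line, and $P_j'=P_j\,(y_j-m_\pi)$. Define the odd functions

$$
u_L(z)=\sum_{j\ \rm light}P_j(z)(z-y_j),\qquad u_H(z)=\sum_{j\ \rm heavy}P_j(z)(z-y_j).
$$

Consider fields equal to $c_L\mathbf e$ at both light points and $c_H\mathbf e$ at both heavy points. By (3.1) and the evenness of $u_L'$ and $u_H'$, they form an invariant space. With $\xi$ now a scalar standard Gaussian, $\mathcal J^\beta_\pi$ acts on this space by

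$$
T=\begin{pmatrix}\mathbb Eu_L'(a+\beta\xi)&\mathbb Eu_H'(a+\beta\xi)\\ \mathbb Eu_L'(R+\beta\xi)&\mathbb Eu_H'(R+\beta\xi)\end{pmatrix}.
$$

It suffices to prove $\det T<0$. Fix $R\ge2a$ and let $q\to0$. Then

$$
\frac{u_L(z)}{q\,e^{(R^2-a^2)/2}}\to f_R(z):=\frac{z\cosh az-a\sinh az}{\cosh Rz},\qquad u_H(z)\to h_R(z):=z-R\tanh Rz .
$$

Both convergences are dominated by $C_R(1+|z|)$. After Gaussian integration by parts, we obtain

$$
\frac{\det T}{q\,e^{(R^2-a^2)/2}}\to \mathbb Ef_R'(a+\beta\xi)\,\mathbb Eh_R'(R+\beta\xi)-\mathbb Ef_R'(R+\beta\xi)\,\mathbb Eh_R'(a+\beta\xi). \tag{A.3}
$$

Now let $R\to\infty$, and let $\gamma_\beta$ be the density of $\beta\xi$. The function $f_R$ is odd and satisfies $|f_R(z)|\le C|z|e^{-R|z|/2}$. Substituting $z=t/R$ and using dominated convergence gives

$$
R^3\,\mathbb Ef_R'(a+\beta\xi)=-R^3\!\int f_R(z)\big[\gamma_\beta'(z-a)-\gamma_\beta'(-a)\big]dz\ \to\ -(1-a^2)\gamma_\beta''(a)\int\frac{t^2}{\cosh t}\,dt .
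$$

This limit is negative, since $\gamma_\beta''(a)$ has the sign of $a^2-\beta^2$ and $(1-a^2)(a^2-\beta^2)>0$.

Splitting the integrals at $|z|=R/2$ shows that $\mathbb Ef_R'(R+\beta\xi)=O(e^{-cR^2})$ and $\mathbb Eh_R'(R+\beta\xi)\to1$. Also $|h_R'|\le1+R^2$. Hence (A.3) is negative for large $R$. ∎

## Appendix B. Proofs of Non-Convergence

### B.1 Main Lemmas

Fix $\pi$ and $\rho$, with $k$ Gaussian or $\pi$ atomless, and write $\mathcal J=\mathcal J_\pi$. For the drift (2.3), the symbols $m_\mu$, $J_\mu$ and $V$ denote their averages over the perturbation.

Let $\phi_1,\dots,\phi_N\in C_c^\infty(\mathbb R^d)$ have gradients $f_\alpha=\nabla\phi_\alpha$ that are orthonormal in $L^2(\pi)$. Let $\Pi_N$ be the orthogonal projection onto their span. The functions $b_\alpha(x)=\int J_\pi(x,y)f_\alpha(y)\,d\pi(y)$ are continuous by dominated convergence.

**Lemma B.1.** *As $\varepsilon\to0$, the supremum and the Lipschitz constant of $V_{\nu,\mu}$ on $\mathbb B_\rho$ tend to zero uniformly over $\nu,\mu\in\mathcal U_{\rho,\varepsilon}$. Moreover, for each $\eta>\|\mathcal J-\mathcal J\Pi_N\|_{\rm HS}$ there is $\tau>0$ with the following property. If $\nu,\mu,\mu'\in\mathcal U_{\rho,\tau}$, $X\sim\mu$, $X'\sim\mu'$ and $\|X-X'\|\le\tau$, then*

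$$
\Big\|V_{\nu,\mu}(X)-V_{\nu,\mu'}(X')+\sum_\alpha a_\alpha b_\alpha(X')\Big\|\le\eta\|X-X'\|,\qquad a_\alpha=\mathbb E\phi_\alpha(X)-\mathbb E\phi_\alpha(X'). \tag{B.1}
$$

*Proof.* First take $\beta=0$. On $\mathbb B_\rho$, the function $p_\mu$ is at least $\kappa(2\rho)$, and $m_\mu$ is Lipschitz. For almost every $x$,

$$
Dm_\mu(x)=p_\mu(x)^{-1}\int(y-m_\mu(x))\nabla_xk(x,y)^\top d\mu(y).
$$

If $\mu_j\to\pi$ weakly and $x_j\to x$, then $p_{\mu_j}(x_j)$, $m_{\mu_j}(x_j)$ and the displayed expression converge to their values at $(\pi,x)$. This is immediate for the Gaussian kernel. Otherwise, the integrands are bounded and converge uniformly outside each neighborhood of $x$, and $\pi\{x\}=0$. By compactness the convergence is uniform in $x$, which proves the first assertion.

It also follows that $J_\mu\to J_\pi$ uniformly on $\mathbb B_\rho^2$. The limit is bounded and continuous at $\pi\otimes\pi$-almost every point. These facts persist for $\beta>0$ by dominated convergence, using the Gaussian-kernel bounds $|m_\mu|\le\rho$, $\|Dm_\mu\|\le\rho^2$ and $\|J_\mu(z,y)\|\le Ce^{C|z|}$ for $y\in\mathbb B_\rho$.

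Put $v=X-X'$, $X_s=X'+sv$ and $\mu_s=\operatorname{Law}(X_s)$ for $s\in[0,1]$. Then $\mu_s\in\mathcal U_{\rho,2\tau}$, and

$$
m_\mu(x)-m_{\mu'}(x)=\int_0^1\mathbb E[J_{\mu_s}(x,X_s)v]\,ds,\qquad a_\alpha=\int_0^1\mathbb E[f_\alpha(X_s)\cdot v]\,ds .
$$

The first identity also holds for kernels with a cusp, since a nonconstant segment meets $x$ at most once.

Let $\widehat J(x,y)=\sum_\alpha b_\alpha(x)f_\alpha(y)^\top$, which is the kernel of $\mathcal J\Pi_N$. Decompose

$$
V_{\nu,\mu}(X)-V_{\nu,\mu'}(X')=\big[V_{\nu,\mu}(X)-V_{\nu,\mu}(X')\big]-(m_\mu-m_{\mu'})(X').
$$

By Cauchy–Schwarz, the left side of (B.1) is at most

$$
\Big(\operatorname{Lip}_{\mathbb B_\rho}V_{\nu,\mu}+\sup_s\|J_{\mu_s}-\widehat J\|_{L^2(\mu'\otimes\mu_s)}\Big)\|v\|,
$$

where matrices carry the Frobenius norm. As $\tau\to0$, the bracket tends uniformly to $\|\mathcal J-\mathcal J\Pi_N\|_{\rm HS}$. ∎

**Lemma B.2.** *Let $L\ge1$, $c=1/(4L^2)$, $\eta_0=c/(8L)$ and $\tau>0$. Let $F:\mathbb R^P\to\mathbb R^P$ be locally Lipschitz, let $A:\mathbb R^P\to\mathbb R^N$ be $C^1$, and put $\Phi=DA\,F$. Let $\mathcal S\subset\mathbb R^P$ be closed, and let $Q$ be symmetric with $\|Q\|\le1$. Assume:*

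- *(a) At each $\theta\in\mathcal S$, some $h$ satisfies $|h|\le L$ and $Q[DA(\theta)h]\le-1$.*
- *(b) If $\theta,\theta'\in\mathcal S$, $h=\theta-\theta'$, $a=A(\theta)-A(\theta')$, $|h|\le\tau$ and $Q[a]\le0$, then*

$$
|F(\theta)-F(\theta')|\le L|a|+\eta_0|h|,\qquad \langle Qa,\Phi(\theta)-\Phi(\theta')\rangle\le-\frac{|a|^2}L+\eta_0|a||h| .
$$

- *(c) $\operatorname{diam}A(\mathcal S)<c\tau$.*

*Then the initial points whose trajectories under $\dot\theta=F(\theta)$ exist for all $t\ge0$ and eventually stay in $\mathcal S$ form a null set.*

*Proof.* Let $\mathcal S_\infty$ be the Borel set of points whose trajectories exist and lie in $\mathcal S$ for all $t\ge0$. For two such trajectories, define $h$ and $a$ as in (b), and put $\mathcal E=Q[a]+c^2|h|^2$.

Suppose $\mathcal E<0$ initially. Whenever $\mathcal E<0$, we have $Q[a]<0$ and $c|h|\le|a|$. By (c), this gives $|h|<\tau$. Hence (b) applies, and

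$$
\tfrac12\dot{\mathcal E}\le\Big(-\frac1L+\frac{\eta_0}c+cL+\eta_0\Big)|a|^2\le-\frac{|a|^2}{2L}\le\frac{\mathcal E}{2L}.
$$

Thus $\mathcal E$ stays negative and tends to $-\infty$. This contradicts $\mathcal E\ge-|a|^2$ and (c). Every pair of points in $\mathcal S_\infty$ therefore has $\mathcal E\ge0$.

Fix $\theta_*\in\mathcal S_\infty$ and take $h_*$ from (a). For $\theta$ near $\theta_*$ and small $s\ne0$, the pair $(\theta+sh_*,\theta)$ has $\mathcal E\le s^2(-1+c^2L^2+o(1))<0$. In a small ball around $\theta_*$, each line parallel to $h_*$ thus meets $\mathcal S_\infty$ at most once. Fubini's theorem and a countable covering show that $\mathcal S_\infty$ is null.

The set in the statement is the union of the preimages of $\mathcal S_\infty$ under the flow at integer times. Each flow map has a locally Lipschitz inverse, so these preimages are null. ∎

### B.2 Applying the Lemmas to Drifting

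Take $\mathcal S=\{\theta:\mu_\theta\in\mathcal U_{\rho,\varepsilon}\}$, which is closed, and $A(\theta)=(\mathbb E\phi_\alpha(g_\theta))_{\alpha\le N}$. Define

$$
E_\theta u=\big(\langle f_\alpha(g_\theta),u\rangle\big)_{\alpha\le N},\qquad K_\theta a=\sum_\alpha a_\alpha b_\alpha(g_\theta),\qquad \Gamma_\theta=E_\theta G_\theta G_\theta^*K_\theta .
$$

Then $A$ is $C^1$ and $DA=E_\theta G_\theta$. Below, $o(1)$ refers to $\varepsilon\to0$ with $B$ and the functions $\phi_\alpha$ fixed. It is uniform over generators, $\theta\in\mathcal S$ and $\nu\in\mathcal U_{\rho,\varepsilon}$. Weak convergence gives

$$
E_\theta E_\theta^*=I+o(1),\qquad \|K_\theta\|\le\|\mathcal J\|+o(1),\qquad \operatorname{diam}A(\mathcal S)=o(1).
$$

The operators $G_\theta^*$ and $E_\theta G_\theta G_\theta^*$ are Lipschitz in $\theta$, with constants depending only on $B$ and the $\phi_\alpha$. In $F$ and $\Phi$ they act on $V_{\nu,\mu_\theta}(g_\theta)$, whose norm is $o(1)$. Also $\|g_\theta-g_{\theta'}\|\le|h|$. For $\varepsilon\le\tau$ and $|h|\le\tau$, Lemma B.1 therefore gives

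$$
\begin{aligned}
|F(\theta)-F(\theta')|&\le(\|\mathcal J\|+o(1))|a|+(\eta+o(1))|h|,\\
|\Phi(\theta)-\Phi(\theta')+\Gamma_{\theta'}a|&\le(\eta+o(1))|h| .
\end{aligned}
$$

Taking $\eta=\eta_0/2$, we see that Lemma B.2 applies for small $\varepsilon$ provided that (a) holds and

$$
L\ge\|\mathcal J\|+1,\qquad \|\mathcal J-\mathcal J\Pi_N\|_{\rm HS}<\frac{\eta_0}2,\qquad \langle Qa,\Gamma_\theta a\rangle\ge\frac{|a|^2}{L}\ \text{ whenever }Q[a]\le0. \tag{B.2}
$$

### B.3 Proof of Proposition 4.2

Let $\mathcal X$ be the closure in $L^2(\pi)$ of the gradients of $C_c^\infty$ functions, and let $\Pi$ project onto it. Each row of $J_\pi(x,\cdot)$ is the gradient in $y$ of a component of $k(x,y)(y-m_\pi(x))/p_\pi(x)$, or of its average over the perturbation. Mollification shows that the row belongs to $\mathcal X$. For a kernel with a cusp, this step uses $\pi\{x\}=0$. Hence $\mathcal J=\mathcal J\Pi$.

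The compact operator $T=\Pi\mathcal J|_{\mathcal X}$ therefore inherits the unstable eigenvalue. Indeed, if $\mathcal Jv=zv$ with $z\ne0$ and $v\ne0$, then $\Pi v\ne0$ and $T\Pi v=z\Pi v$.

Choose $\sigma>0$ such that $\Lambda=-T-\sigma I$ has no spectrum on the imaginary axis and has an eigenvalue with positive real part. Write $a=a_s+a_u$ for its stable and unstable spectral decomposition, and define the bounded quadratic form

$$
Q[a]=\int_0^\infty\big(\|e^{t\Lambda}a_s\|^2-\|e^{-t\Lambda}a_u\|^2\big)\,dt .
$$

Then $2\langle Qa,\Lambda a\rangle=-\|a_s\|^2-\|a_u\|^2\le-\|a\|^2/2$. If $Q[a]\le0$, it follows that

$$
\langle Qa,Ta\rangle=-\langle Qa,\Lambda a\rangle-\sigma Q[a]\ge\|a\|^2/4 .
$$

Rescale $Q$ to have norm one, so that the constant $1/4$ becomes some $c_0>0$. Choose an unstable vector $a_0$ with $Q[a_0]=-2$, and set

$$
L=\max\{\|\mathcal J\|+1,\ 2\|a_0\|,\ 2/c_0\}.
$$

This fixes $\eta_0$.

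By Gram–Schmidt, $\mathcal X$ has an orthonormal basis of gradients of $C_c^\infty$ functions. Choose $N$ so large that

$$
\|\mathcal J-\mathcal J\Pi_N\|_{\rm HS}<\eta_0/2,\qquad \|T-\Pi_NT\|\le c_0/4,\qquad Q[\Pi_Na_0]\le-3/2 .
$$

If $\mathcal X$ is finite-dimensional, take the whole basis. Identify the range of $\Pi_N$ with $\mathbb R^N$ and replace $Q$ by its compression to this space.

For particles, $G_\theta G_\theta^*=I$, so $\Gamma_\theta=\Pi_NT\Pi_N+o(1)$. Hence $\langle Qa,\Gamma_\theta a\rangle\ge(3c_0/4-o(1))|a|^2$ whenever $Q[a]\le0$, which gives (B.2). For (a), take $h=G_\theta^*E_\theta^*\Pi_Na_0$. Then $|h|\le2\|a_0\|$ and $DA(\theta)h=\Pi_Na_0+o(1)$.

The constants were chosen in the order $L,N,\tau,\varepsilon$, and none depends on $n$ or $\nu$. Lemma B.2 completes the proof. ∎

### B.4 Proof of Theorem 4.5

Take $\pi$ and $H=H_R$ from Proposition 3.1, with $\|\mathcal J-H\|\le\lambda/56$. Let $N=4d$. For each atom $y_i$ and each coordinate, choose a smooth gradient that equals $w_i^{-1/2}$ times that coordinate vector near $y_i$ and vanishes near the other atoms. These form an orthonormal basis of $L^2(\pi)$, so $\Pi_N=I$. Identify $\mathcal J$ and $H$ with their matrices in this basis.

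The continuous function $b_\alpha-\sum_{\alpha'}\mathcal J_{\alpha'\alpha}f_{\alpha'}$ vanishes on $\operatorname{supp}\pi$. Thus $K_\theta=E_\theta^*\mathcal J+o(1)$, and

$$
\Gamma_\theta=\Theta_\theta\mathcal J+o(1),\qquad \Theta_\theta:=E_\theta G_\theta G_\theta^*E_\theta^* .
$$

The field $E_\theta^*a$ has norm $(1+o(1))|a|$. It differs by $o(1)|a|$ in $L^2(\zeta)$ from a field depending only on the nearest atom. By (4.1), $\frac\lambda2I\preceq\Theta_\theta\preceq2I$ for small $\varepsilon$. Using $|a|\le7|Ha|$, we obtain

$$
\langle Ha,\Theta_\theta\mathcal Ja\rangle\ge\frac\lambda2|Ha|^2-\frac{2\lambda}{56}|Ha||a|\ge\frac\lambda4|Ha|^2\ge\frac{\lambda}{196}|a|^2 .
$$

So (B.2) holds for $Q=H/\|H\|$, any sufficiently large fixed $L$, and small $\varepsilon$.

For (a), choose $a_0$ with $Q[a_0]=-1$ and put $h=G_\theta^*E_\theta^*\Theta_\theta^{-1}a_0$. Then $DA(\theta)h=a_0$ and $|h|^2\le2|a_0|^2/\lambda$. Taking $L$ large enough for this bound as well, Lemma B.2 applies. ∎

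## Appendix C. Collapse and Noise Injection

### C.1 Proofs of Theorem 4.6 and Corollary 4.7

By symmetry, the drift between two measures of the form (3.3) is radial and vanishes at the origin. The population solution is therefore $\mu_t=\pi_{s(t)}$, where

$$
\dot s=M_d(s,r)-M_d(s,s). \tag{C.1}
$$

We show that the right side is negative on $[\delta,r)$. Put $w'=w/(1-w)$ and $D=\sqrt{s^2+y^2}$. Formula (A.2) becomes

$$
M(s,y)=\frac{sy^2}{1+w'e^{y^2/2}}\quad\text{(Gaussian)},\qquad M(s,y)=\frac{sy^2}{D(1+w'e^{D-s})}\quad\text{(Laplace)}.
$$

For $y\ge s$, the derivative $\partial_y\log M$ is at most $2/y-wy$ in the first case and at most $2/y-w/\sqrt2$ in the second. Both bounds are negative for $y\ge y_0:=3/w$.

For $s\in[\delta,y_0]$, the value $M(s,s)$ is bounded below by a positive constant, while $M(s,r)\to0$ uniformly as $r\to\infty$. Hence, for every sufficiently large $r$,

$$
M(s,r)<M(s,s)\quad(\delta\le s\le y_0),\qquad \partial_yM(s,y)<0\quad(y_0\le s\le y\le r).
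$$

Both sets are compact. By Lemma A.1, the same inequalities hold for $M_d$ when $d$ is large. Thus (C.1) is negative on $[\delta,r)$. Every solution starting in $(\delta,r)$ reaches $\delta$ in finite time and never rises above it again.

For finitely many bandwidths, rescale this argument for each one and take $r$, then $d$, large enough for all of them. Every summand of the drift then points inward on $[\delta,r)$. This proves the theorem.

If a functional $\mathcal D$ as in Corollary 4.7 existed, we would have $\mathcal D(\pi_s)\ge\mathcal D(\pi_\delta)>\mathcal D(\pi_r)$ for every $s\in(\delta,r)$. Letting $s\uparrow r$ contradicts continuity. ∎

### C.2 Proof of Theorem 4.8

Let $\beta=1$ and $\mathcal F(\mu)=D_{\rm KL}(\gamma*\mu\,\|\,\gamma*\nu)$. The gradient formula recalled in Section 2.2 is

$$
\nabla\frac{\delta\mathcal F}{\delta\mu}=\gamma*\nabla\log\frac{\gamma*\mu}{\gamma*\nu}=-V^1_{\nu,\mu}.
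$$

Along (2.2), it gives

$$
\frac d{dt}\mathcal F(\mu_t)=-\langle V^1_{\nu,\mu_t}(g_\theta),G_\theta\dot\theta\rangle=-|\dot\theta|^2 .
$$

Differentiation under the integral is justified because the supports are locally bounded in time. Joint convexity of the KL divergence now yields $\mathcal F(\mu_t)\le\mathcal F(\mu_0)\le W_2^2(\mu_0,\nu)/2$.

It remains to check that $\mathcal F(\mu_j)\to0$ implies $W_1(\mu_j,\nu)\to0$. Pinsker's inequality gives $\gamma*\mu_j\to\gamma*\nu$ in total variation. The Gaussian characteristic function has no zeros, so $\mu_j\to\nu$ weakly. The entropy inequality gives

$$
\tfrac14\int|x|^2\,d(\gamma*\mu_j)\le\mathcal F(\mu_j)+\log\int e^{|x|^2/4}\,d(\gamma*\nu).
$$

The second moments of $\mu_j$ are therefore bounded, and weak convergence implies $W_1$ convergence. This proves part 1.

For $\beta\ne1$, Proposition 3.1 or 3.3 supplies a distribution $\pi$ of the form (3.2) with an unstable eigenvalue. Eigenvalues depend continuously on $q$, so we may take $q$ rational. Proposition 4.2 shows that $\pi$ is repelling.

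Choose $n$ such that $\pi$ is an $n$-particle empirical measure. Take $\nu=\pi$, $\rho=R+1$ and the corresponding $\varepsilon$. Every $n$-particle measure within $W_1$ distance $\min\{\varepsilon,1/(2n)\}$ of $\pi$ lies in $\mathcal U_{\rho,\varepsilon}$. If the conclusion of part 1 held, a nonempty open set of initial configurations would be trapped. This contradicts Definition 4.1. ∎
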